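# Stability of Noisy TD-Learning Requires Only a Cubic Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized value network has many parameter vectors with zero temporal difference (TD) error, and noise in the updates selects among them. The main theorem of the DR3 paper (Kumar et al., 2022) says that such a vector is stable if it satisfies a spectral condition and is stationary for an implicit regularizer. We give a short, self-contained proof. We construct a cubic polynomial that the noiseless dynamics conserve up to fourth-order terms, and observe that its expected change in one noisy step is governed by the gradient of the regularizer. Stability then follows from a one-step moment bound and Markov's inequality. The proof needs no coupling, martingale concentration, eigenvector alignment or diffusion limit. With learning rate $\eta$, it keeps the iterates within $\eta^{1/2-\alpha}$ of the fixed point for $T/\eta^2$ steps with high probability, for any fixed $\alpha,T>0$. We also show that a factor $1/2$, required by the original proof but missing from its displayed regularizer, is necessary.

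## 1 Introduction

When a Q-network has more parameters than there are transitions in the dataset, its Bellman equations typically have a whole manifold of solutions. TD updates can pull the parameters toward this manifold, but they exert no restoring force along it. A small bias created by noise can therefore accumulate. Which solutions withstand this bias?

Kumar et al. (2022, Theorem 3.1) answer with a stationarity condition for an implicit regularizer, and use it to motivate the DR3 penalty. Following Blanc et al. (2020) and Damian et al. (2021), their argument compares the whole trajectory with an Ornstein–Uhlenbeck process. This requires contraction estimates for non-symmetric matrices, an alignment assumption, and concentration of an empirical covariance. Several of these estimates are imported from Damian et al. One could instead use the limit theorem of Katzenberger (1991), as Li et al. (2022) do for SGD, but the difficulty then lies inside that theorem.

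Our first contribution is a proof that examines only one update at a time. Its tools are the implicit function theorem, Taylor's formula and elementary moment inequalities (Appendix A).

Second, we make the statement precise. The original theorem does not define "stable" quantitatively. Our bound implies the formal notion of Blanc et al., on whose framework the theorem is built, and also covers the longer time scale $\eta^{-2}$. The original paper also gives two inconsistent normalizations of the regularizer. We prove the theorem for the one its proof uses, and give a counterexample for the other.

## 2 Preliminaries

Fix a discount $\gamma$ and $n$ transitions $(\mathbf s_i,\mathbf a_i,\mathsf r_i,\mathbf s_i',\mathbf a_i')$, where $\mathbf a_i'$ comes from a fixed deterministic policy. For $\theta\in\mathbb R^d$, write $Q_i(\theta)=Q_\theta(\mathbf s_i,\mathbf a_i)$ and $Q_i'(\theta)=Q_\theta(\mathbf s_i',\mathbf a_i')$. The TD errors are $e_i=Q_i-\mathsf r_i-\gamma Q_i'$. Noisy TD-learning is the recursion

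$$
\theta_{k+1}=\theta_k-\eta g(\theta_k)+\eta\varepsilon_k,\qquad g(\theta)=\sum_i e_i(\theta)\nabla Q_i(\theta),\qquad \varepsilon_k\overset{\text{iid}}\sim\mathcal N(0,M). \tag{1}
$$

Let $\theta^*$ satisfy $e_i(\theta^*)=0$ for all $i$. Gradients and Hessians without an argument are evaluated at $\theta^*$. Put

$$
b_i=\nabla Q_i-\gamma\nabla Q_i',\qquad G=Dg(\theta^*)=\sum_i\nabla Q_i\,b_i^\top .
$$

We write $|\cdot|$ for the Euclidean norm, $U$ for the range of $G$, and $P$ for the orthogonal projection onto $U^\perp=\mathrm{Null}(G^\top)$.

## 3 Stability of TD Fixed Points

**Setup.** The limiting covariance of the linearized recursion is

$$
\Sigma=\eta^2\sum_{j\ge0}(I-\eta G)^jM(I-\eta G^\top)^j,
\qquad\text{so that}\qquad
\Sigma=(I-\eta G)\Sigma(I-\eta G)^\top+\eta^2M. \tag{2}
$$

With $[[\cdot]]$ denoting the stop-gradient, the implicit regularizer and its gradient at $\theta^*$ are

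$$
R_{\rm TD}(\theta)=\eta\sum_i\Big(\tfrac12\nabla Q_i(\theta)-\gamma[[\nabla Q_i'(\theta)]]\Big)^{\!\top}\Sigma\,\nabla Q_i(\theta),
\qquad
\rho=\eta\sum_i\nabla^2Q_i\,\Sigma\, b_i. \tag{3}
$$

Up to the overall factor $\eta$, the formula for $\rho$ is the one by which Kumar et al. define the regularizer in their Appendix C.5.

**Assumptions.** We retain the following from the original setting.

- **(A1)** The functions $Q_i,Q_i'$ have Lipschitz third derivatives near $\theta^*$.
- **(A2)** $G$ has rank $n$, and the range of $M$ is $U$.
- **(A3)** The covariance in the statement exists: for some $\eta>0$, the Lyapunov equation in (2) has a positive semidefinite solution.

We drop their alignment assumption. It is formulated through a unitary diagonalization of $G$ (their Definition 1 and Lemma C.3), which forces $\mathrm{Null}(G)=\mathrm{Null}(G^\top)$. In their setting, therefore, the directions in condition **(2)** below are exactly theirs.

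**Theorem 3.1 (Stability at stationary points of the implicit regularizer).** *Assume (A1)–(A3) and*

> **(1)** *every eigenvalue $\lambda$ of $G$ has $\operatorname{Re}\lambda\ge0$, with strict inequality if $\operatorname{Im}\lambda\ne0$.*

*There are constants $c,C,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, and suppose that*

> **(2)** *$\theta^*$ is stationary for $R_{\rm TD}$ along $\mathrm{Null}(G^\top)$, that is, $P\rho=0$. (The bound $|P\rho|\le\eta^{5/2}$ suffices.)*

*Fix $\theta_0$ and $0<r\le\eta^{1/3}$. Put $\delta=|\theta_0-\theta^*|$ and $\tau=\inf\{k:|\theta_k-\theta^*|>r\}$. Then, for every integer $N\ge1$ and every real $m\in[2,\eta^{-1/5}]$,*

$$
\Pr(\tau\le N)\le N\,e^{Cm^2\eta^2N}\left(\frac{C(\delta+\sqrt{m\eta})}{r}\right)^{m}. \tag{4}
$$

*Moreover, for every $k\ge0$,*

$$
\mathbb E\big[\,|G(\theta_k-\theta^*)|^2\,\mathbf 1_{\tau>k}\big]\le C\big(e^{-c\eta k}\delta^2+\eta\big). \tag{5}
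$$

The proof is in Appendix A. We use two coordinates for the displacement $\theta-\theta^*$. The first, $G(\theta-\theta^*)$, contracts. The second, $P(\theta-\theta^*)$, receives no direct noise but is moved by the nonlinear terms of $g$. Subtracting a polynomial from it cancels the quadratic and cubic terms. The noise then acts through the curvature of this polynomial, and the Lyapunov equation identifies the resulting drift as $-P\rho$.

**Interpretation of Theorem 3.1.** Bound (4) expresses stability. Let $\delta\le\sqrt\eta$, which includes initialization at $\theta^*$.

- Take $r=\eta^{0.44}$, $N=\lfloor\eta^{-1.6}\rfloor$ and $m=\eta^{-0.1}$. For small $\eta$, the exit probability is at most $\exp(-\eta^{-0.1})$. This is the *non-repellent* property of Blanc et al. (2020, Definition 2), with their radius, horizon and form of probability bound.
- Take $r=\eta^{1/2-\alpha}$ with $0<\alpha\le1/6$, $N=\lceil T/\eta^2\rceil$, and $m$ fixed. The exit probability is $O(\eta^{m\alpha-2})$. Since $m$ is arbitrary, it decays faster than every power of $\eta$.

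Bound (5) expresses attraction: the displacement transverse to $\mathrm{Null}(G)$ decays to the noise level at a rate of order $\eta$. Convergence to $\theta^*$ itself cannot be expected. For linear Q-functions, for instance, condition **(2)** always holds and $P\theta_k$ never changes.

**Why is the factor $1/2$ needed?** Equation 4 of Kumar et al. displays (3) without the $1/2$. Differentiating that display literally replaces $b_i$ by $2\nabla Q_i-\gamma\nabla Q_i'$, which disagrees with their own proof. The next result shows that the literal version is false. It is not used in proving Theorem 3.1.

**Proposition 3.2 (Escape from non-stationary points).** *Assume (A1)–(A3) and* **(1)**. *Suppose that $|P\rho|\ge\beta\eta^2$ for a fixed $\beta>0$ and all small $\eta$. If $\theta_0=\theta^*$, $\eta\le r\le\eta^{1/3}$ and $1\le N\le\eta^{-2}$, then for small $\eta$,*

$$
\Pr(\tau>N)\le \frac{Cr}{\beta\eta^2N}.
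$$

*This occurs in an example that meets all the assumptions of Kumar et al. and is stationary for the regularizer without the factor $1/2$.*

At the radius and horizon of Blanc et al., such a point is escaped with probability $1-O(\eta^{0.04})$. The proof is in Appendix B.

## 4 Related Work

The regularizer and the stability criterion are due to Kumar et al. (2022), building on the label-noise analyses of Blanc et al. (2020) and Damian et al. (2021). Qiao et al. (2026) obtain a related cross term from a first-order expansion of the variance of the TD residual. That expansion does not concern the stability of (1).

The closest method is that of Katzenberger (1991), brought to SGD by Li et al. (2022) and developed further by Gu et al. (2023) and Shalova et al. (2024). It follows the image of the process under the limit map of the noiseless flow. Parsons and Rogers (2015) compute the second derivatives of this map for non-gradient fields through Lyapunov equations. We owe to this line of work the idea of following a conserved quantity and reading the drift from its second derivative. A proof through Katzenberger's theorem needs the smoothness of the limit map (Falconer, 1983) and weak convergence theory for stochastic integrals. Our observation is that two polynomial corrections can replace both when the question is stability, and that they give the explicit bound (4).

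The individual devices are classical. The corrections solve the homological equation of Poincaré's normal form method (Arnold, 1988), and serve as perturbed test functions (Kushner, 1984). Bounding exit probabilities by a stopped Lyapunov function is standard in finite-time stochastic stability (Kushner, 1967).

## 5 Discussion

The proof uses one structural fact about TD-learning: its update is a linear combination of the TD errors. It therefore vanishes on the whole solution manifold, and this makes the polynomial corrections possible. The matrix $G$ need not be symmetric or diagonalizable.

Like the original theorem, the result is local and concerns small learning rates. Our constants depend on the problem, including its dimension and the contraction rate of $G$ on $U$. We do not recover the global results of Damian et al. or Li et al. for supervised learning.

# Appendices

## A Proof of Theorem 3.1

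### A.1 Notation

Translate so that $\theta^*=0$, and take $\eta$ sufficiently small. Constants, including those in $O(\cdot)$, are independent of $\eta,m,r,N$ and the current iterate. One update is written $\theta^+=\theta+\eta(\varepsilon-g(\theta))$, and we put $Z=1+|\varepsilon|^3$.

Let $A(\theta)$ be the matrix with columns $\nabla Q_i(\theta)$, and let $e=(e_i)_i$. Then $g=Ae$ and $G=A(0)\,De(0)$.

### A.2 Consequences of the Assumptions

By (A2), both $A(0)$ and $De(0)$ have rank $n$. Hence $PA(0)=0$ and $\mathrm{Null}(G)=\mathrm{Null}(De(0))$. Also, $P\varepsilon=0$ almost surely.

A positive semidefinite solution of the Lyapunov equation dominates every partial sum of the series in (2). So, for the step size in (A3), $(I-\eta G)^j\to0$ on the range of $M$, which is $U$. Thus $G|_U$ is invertible and $\mathbb R^d=U\oplus\mathrm{Null}(G)$. By condition **(1)**, all eigenvalues of $G|_U$ have positive real part. Therefore $e^{-tG}$ converges exponentially fast to a projection onto $\mathrm{Null}(G)$.

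Equip $U$ with the inner product $\langle u,v\rangle=\int_0^\infty(e^{-tG}u)^\top e^{-tG}v\,dt$ and its norm $\|\cdot\|$. For some $c>0$,

$$
\langle w,Gw\rangle=\tfrac12|w|^2\ge2c\|w\|^2\qquad(w\in U). \tag{6}
$$

It follows that $\|(I-\eta G)w\|^2\le(1-c\eta)\|w\|^2$ on $U$. The series (2) therefore converges for all small $\eta$, and $\Sigma=O(\eta)$.

### A.3 Lemmas Used in the Proof

**Lemma A.1 (An almost conserved polynomial).** *There is a polynomial map $\Phi:\mathbb R^d\to\mathbb R^d$ of degree at most three, independent of $\eta$, such that near $0$,*

$$
\Phi(\theta)=P\theta+O(|\theta|^2),\qquad D\Phi(\theta)\,g(\theta)=O(|\theta|^4).
$$

*Proof.* For a polynomial $\Phi=P\theta+O(|\theta|^2)$, consider $F=D\Phi\,g=(D\Phi\,A)\,e$. Both factors vanish at $0$ and have Lipschitz second derivatives. So $F=F_2+F_3+O(|\theta|^4)$, where $F_j$ is a homogeneous polynomial of degree $j$.

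Suppose that $F=F_j+O(|\theta|^{j+1})$ with $j\in\{2,3\}$. For each $v\in\mathrm{Null}(G)$, the implicit function theorem gives a curve $tv+o(t)$ on which $e=0$. Since $F$ vanishes on this curve, $F_j(v)=0$. Consequently

$$
h(x)=\int_0^\infty F_j(e^{-tG}x)\,dt
$$

converges and is a homogeneous polynomial of degree $j$. Differentiating $h(e^{-sG}x)=\int_s^\infty F_j(e^{-tG}x)\,dt$ at $s=0$ gives $Dh(x)Gx=F_j(x)$. Since $g(\theta)=G\theta+O(|\theta|^2)$, replacing $\Phi$ by $\Phi-h$ makes $F=O(|\theta|^{j+1})$.

Start from $\Phi=P\theta$, and apply this step with $j=2$ and then $j=3$. ∎

**Lemma A.2 (The regularizer is the drift).** *For $|\theta|\le\eta^{1/3}$, the increment $\Delta=\Phi(\theta^+)-\Phi(\theta)$ satisfies*

$$
|\Delta|\le C\eta(|\theta|+\eta)Z,\qquad \mathbb E\Delta=-P\rho+O\big(\eta^2(|\theta|+\eta)\big).
$$

*Proof.* For a matrix $X$, put $\Gamma(X)=\sum_{p,q}X_{pq}\,\partial_p\partial_q\Phi(0)$, so that $\Gamma(X)=\Gamma(X^\top)$. Expand the cubic $\Phi$ at $\theta$. Since $g(\theta)=O(|\theta|)$ and $\eta\,|D\Phi(\theta)g(\theta)|\le C\eta|\theta|^4\le C\eta^2|\theta|$, we get

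$$
\Delta=\eta D\Phi(\theta)\varepsilon+\tfrac12\eta^2\Gamma(\varepsilon\varepsilon^\top)+O\big(\eta^2(|\theta|+\eta)Z\big).
$$

The first term has mean zero, and it is $O(\eta|\theta|Z)$ because $P\varepsilon=0$. This proves the bound on $|\Delta|$. It remains to compute $\frac12\eta^2\Gamma(M)$.

The quadratic part of $D\Phi\,g$ vanishes. Since $PA(0)=0$, this reads

$$
\Gamma(Gxx^\top)+P\sum_i\nabla^2Q_i\,xx^\top b_i=0\qquad\text{for all }x.
$$

By linearity we may replace $xx^\top$ by $\Sigma$, which gives $\eta\Gamma(G\Sigma)=-P\rho$. The Lyapunov equation says that

$$
\eta^2M=\eta(G\Sigma+\Sigma G^\top)-\eta^2G\Sigma G^\top.
$$

Applying $\frac12\Gamma$ and using $\Sigma=O(\eta)$ yields $\frac12\eta^2\Gamma(M)=-P\rho+O(\eta^3)$. ∎

**Lemma A.3 (Taylor's formula for a power of a norm).** *Let $\|\cdot\|$ be any inner-product norm, $2\le m\le\eta^{-1/5}$ and $0\le\kappa\le\sqrt\eta$. If $x$ is fixed with $\|x\|\le L$, and $\xi$ is random with $\|\xi\|\le\kappa LZ$, then*

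$$
\mathbb E\|x+\xi\|^m\le\|x\|^m+m\|x\|^{m-2}\langle x,\mathbb E\xi\rangle+Cm^2\kappa^2L^m.
$$

*Proof.* The Taylor remainder is at most $m^2\|\xi\|^2(\|x\|+\|\xi\|)^{m-2}\le m^2\kappa^2L^mZ^2(1+\kappa Z)^m$. Gaussian moments give $(\mathbb EZ^{2m})^{1/(2m)}\le Cm^{3/2}$. By the Cauchy–Schwarz and Minkowski inequalities,

$$
\mathbb E\,Z^2(1+\kappa Z)^m\le C(1+C\kappa m^{3/2})^m\le Ce^{C\kappa m^{5/2}}.
$$

Finally, $\kappa m^{5/2}\le1$. ∎

### A.4 Main Proof of Theorem 3.1

Put $w=G\theta$, $y=\Phi(\theta)$ and

$$
V(\theta)=\|w\|^m+|y|^m.
$$

**The two coordinates control $\theta$.** There is a constant $c_0>0$ such that

$$
|\theta|\le C\max(\|w\|,|y|)\qquad\text{whenever }|P\theta|\le c_0. \tag{7}
$$

Indeed, $\theta\mapsto(G\theta,P\theta)$ is injective, so $|\theta|\le K(\|w\|+|P\theta|)$ for some $K$. On a small ball $|\theta|\le r_0$, we have $K|P\theta|\le K|y|+|\theta|/2$. Outside that ball, we have $K|P\theta|\le|\theta|/2$ on choosing $c_0=r_0/(2K)$. Both cases give (7).

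For the next two steps, fix $|\theta|\le\eta^{1/3}$ and set $\sigma=\Lambda\sqrt{m\eta}$. The constant $\Lambda\ge1$ is chosen below.

**The coordinate $w$ contracts.** Let $L=\max(\|w\|,\sigma)$. The increment $\xi=\eta G(\varepsilon-g(\theta))$ satisfies $\|\xi\|\le C\eta Z$ and $\mathbb E\xi=-\eta Gw+O(\eta|\theta|^2)$. Here $|\theta|^2\le\sqrt\eta\le L/\Lambda$. For large $\Lambda$, Lemma A.3 applies with $\kappa=C\eta/\sigma\le\sqrt\eta$. Together with (6), it gives

$$
\mathbb E\|w^+\|^m\le(1-2cm\eta)\|w\|^m+C(\Lambda^{-1}+\Lambda^{-2})\,m\eta L^m,
$$

where $C$ does not depend on $\Lambda$. Fix $\Lambda$ so large that also $C(\Lambda^{-1}+\Lambda^{-2})\le c$. Since $L^m\le\|w\|^m+\sigma^m$,

$$
\mathbb E\|w^+\|^m\le(1-cm\eta)\|w\|^m+cm\eta\,\sigma^m. \tag{8}
$$

**The coordinate $y$ moves slowly.** Now let $L=\max(\|w\|,|y|,\sigma)$. By (7), $|\theta|+\sqrt\eta\le CL$. Lemma A.2 and condition **(2)** give $|\Delta|\le C\eta LZ$ and $|\mathbb E\Delta|\le C\eta^2L$. Lemma A.3, with the Euclidean norm and $\kappa=C\eta$, yields

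$$
\mathbb E|y^+|^m\le|y|^m+Cm^2\eta^2\big(V(\theta)+\sigma^m\big). \tag{9}
$$

**Stopping.** Add (8) and (9). Since $m\eta\le\eta^{4/5}$ is small,

$$
\mathbb EV(\theta^+)\le(1+Cm^2\eta^2)V(\theta)+\sigma^m\qquad\text{for }|\theta|\le\eta^{1/3}.
$$

We may assume $\delta\le r$, since otherwise (4) and (5) are trivial. The last inequality applies at every step before $\tau$, and the stopped process is constant afterwards. Hence

$$
\mathbb EV(\theta_{N\wedge\tau})\le e^{Cm^2\eta^2N}\big((C\delta)^m+N\sigma^m\big).
$$

On the event $\{\tau\le N\}$, the identity $P\varepsilon_{\tau-1}=0$ gives

$$
|P\theta_\tau|\le|\theta_{\tau-1}-\eta g(\theta_{\tau-1})|\le2r\le c_0.
$$

So (7) applies at $\theta_\tau$, and $V(\theta_\tau)\ge(r/C)^m$. Markov's inequality proves (4).

Finally, take $m=2$ in (8). The numbers $u_k=\mathbb E[\|G\theta_k\|^2\mathbf 1_{\tau>k}]$ satisfy $u_{k+1}\le(1-2c\eta)u_k+2c\eta\sigma^2$. Thus $u_k\le e^{-2c\eta k}u_0+2\Lambda^2\eta$, which proves (5). ∎

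## B Proof of Proposition 3.2

**Escape.** Keep the notation of Appendix A. Put $v=-P\rho/|P\rho|$, $\nu=N\wedge\tau$ and $\Delta_k=\Phi(\theta_{k+1})-\Phi(\theta_k)$. Lemma A.2 does not use condition **(2)**. It shows that, for small $\eta$, the conditional mean of $v^\top\Delta_k$ is at least $\beta\eta^2/2$ on $\{k<\tau\}$. Therefore

$$
\mathbb E\,v^\top\Phi(\theta_\nu)\ge\tfrac12\beta\eta^2\,\mathbb E\nu\ge\tfrac12\beta\eta^2N\Pr(\tau>N).
$$

On the other hand, $|\Phi(\theta_\nu)|\le Cr+|\Delta_{\nu-1}|$, and the same lemma gives

$$
\mathbb E|\Delta_{\nu-1}|^2\le\sum_{k<N}\mathbb E\big[|\Delta_k|^2\mathbf 1_{k<\tau}\big]\le CN\eta^2r^2\le Cr^2.
$$

So $\mathbb E|\Phi(\theta_\nu)|\le Cr$, and the claimed bound follows.

**The example.** Take $\theta=(x_1,x_2,z)$, $\theta^*=0$, $\gamma=3/4$, zero rewards, and

$$
Q_1=x_1(1+5z),\qquad Q_1'=0,\qquad Q_2=x_2(2-4z),\qquad Q_2'=2x_2.
$$

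Unused parameters can be added to make $d$ arbitrarily large. We have $b_1=(1,0,0)^\top$, $b_2=(0,\frac12,0)^\top$ and $G=\operatorname{diag}(1,1,0)$. Choose $M=G$, so that $\Sigma=\frac{\eta}{2-\eta}G$.

The matrices $G$, $M$ and $\sum_i\nabla Q_i\nabla Q_i^\top=\operatorname{diag}(1,4,0)$ have the same range and a common orthonormal eigenbasis. Thus condition **(1)** and the original assumptions, including alignment, all hold.

Without the factor $1/2$, the gradient of the regularizer at $0$ is

$$
\eta\sum_i\nabla^2Q_i\,\Sigma\,(2\nabla Q_i-\gamma\nabla Q_i')=\frac{\eta^2}{2-\eta}\Big(0,\,0,\,5\cdot2-4\cdot\tfrac52\Big)^{\!\top}=0.
$$

In contrast,

$$
P\rho=\frac{\eta^2}{2-\eta}\Big(0,\,0,\,5\cdot1-4\cdot\tfrac12\Big)^{\!\top},
$$

whose norm is at least $\frac32\eta^2$. The escape bound therefore applies with $\beta=3/2$. ∎
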